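# Importance Sampling with Vanishing Relative Error for Markov Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuh, Jia, and Kou showed that moderate deviation probabilities of a Markov random walk can be estimated with logarithmic efficiency by a duo-exponential tilting whose link function comes from a Poisson equation. We keep their tilting family and select its parameter by an explicit feedback rule. For a fixed-time or first-passage-time event that lies $\ell$ standard deviations above the mean after $n$ steps, the relative second moment of the new estimator is at most $\exp\{C[(\ell/\sqrt n)^{1-\gamma}+\ell^4/n]\}$, for any fixed $\gamma\in(0,1)$. The relative error of a single replication therefore tends to zero when $\ell=o(n^{1/4})$. Solving $J$ Poisson equations extends this range to $\ell=o(n^{J/(2J+2)})$, and for the Heston model a linear link covers all $\ell=o(\sqrt n)$. Lower bounds show that feedback is necessary and that these ranges cannot be enlarged in general.

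## 1. Introduction

Many risks are measured by a sum whose increments are driven by a latent Markov process. A log-return under stochastic volatility is a typical case. Tail probabilities of such a sum $S_n$ are usually simulated by exponential tilting, which needs an eigenfunction of an integral operator (Ney and Nummelin 1987, Collamore 2002). Fuh, Jia, and Kou (2023), henceforth FJK, avoid the eigenfunction. Extending Fuh and Hu (2007), they tilt the latent chain through a link function built from a Poisson equation. Their Theorem 2 states that this link is optimal in the locally asymptotically normal (LAN) family. Their Theorem 3 states that it is logarithmically efficient at a distance of $\ell$ standard deviations, when $\ell\to\infty$ and $\ell=o(\sqrt n)$.

Logarithmic efficiency allows the required number of replications to grow like $e^{o(\ell^2)}$. The question we study is how small this number can be made with the same link function.

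**Motivation and Our Contribution.** Let $\hat p$ be one replication of an unbiased estimator of $p$, and put $\varepsilon=\ell/\sqrt n$. We make three contributions.

First, with the link of FJK and a closed-form feedback rule, we prove that
$$
\mathbb E(\hat p/p)^2\le \exp\{C(\varepsilon^{1-\gamma}+\ell^4/n)\}
$$
throughout their regime, for both of their event types (Theorem 1). The same bound holds for every higher moment. It implies logarithmic efficiency, and it gives *vanishing relative error*, $\operatorname{Var}(\hat p)/p^2\to0$, when $\ell=o(n^{1/4})$. The only additional input is the asymptotic variance of the walk. No pilot optimization is needed.

Second, we construct links of every order $J$ from $J$ Poisson equations. They replace $\ell^4/n$ by $\ell^{2J+2}/n^J$. With the exact link, which is linear in the Heston model, this term disappears.

Third, we prove lower bounds. Constant parameters give a relative second moment of at least $c\ell$ (Theorem 2). For each $J$ there is a two-state model in which no feedback rule using the link of order $J$ does better than $\exp\{c(\varepsilon+\ell^{2J+2}/n^J)\}$ (Theorem 3). Thus Theorem 1 is sharp up to constants and the arbitrarily small exponent $\gamma$.

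FJK assume that the eigenfunction exists and is bounded away from zero. We use a drift condition instead. It is not implied by their hypotheses, but it covers their Heston model, as well as autoregressions in which their lower bound on the eigenfunction fails. No nonlattice condition is needed.

**Comparison to State-Dependent Methods for Random Walks.** For i.i.d. increments and large deviations, Blanchet, Leder, and Glynn (2009) obtain bounded relative error by updating an exponential tilt along the path. They also observe that a fixed tilt loses efficiency by overshooting the level, and our rule is built on this observation. Broniatowski and Caron (2013) approximate the zero-variance law of i.i.d. sums, including moderate deviations, but they control the error on typical paths and not the variance. For Markov random walks, Dupuis and Wang (2005) and Chan and Lai (2007) give asymptotically optimal schemes based on eigenfunctions, and Chan and Lai (2011) use resampling. We know of no earlier result with vanishing relative error for Markov random walks in the moderate deviation regime.

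**Comparison to Methods for Small-Noise Systems.** Dupuis and Johnson (2017) and Morse and Spiliopoulos (2020) prove logarithmic optimality of schemes based on moderate deviations. Vanishing error is known for small-noise diffusions under smoothness conditions (Vanden-Eijnden and Weare 2012). For rare events of Gaussian vectors, Li et al. (2026) and Wang, Katsevich, and Tong (2026) obtain vanishing or bounded relative error after restricting to an event of high probability. Our bounds are on the unrestricted moments.

Several of our tools are classical. Tilting along the logarithmic gradient of a heat solution is the zero-variance control for Brownian motion (Newton 1994). The heavy-tailed term that we add plays the role of a defensive mixture (Hesterberg 1995). The proof combines a Lyapunov inequality, as in Blanchet and Glynn (2008), with correctors of the kind used in homogenization (Dupuis, Spiliopoulos, and Wang 2012).

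## 2. Basic Setting and Review of Duo-Exponential Tilting

### 2.1. Markov random walks and the events of interest

Let $(X_t)$ be a Markov chain on a general state space, with transition operator $P$, initial law $\nu$ and stationary law $\pi$. Given the chain, the real increments $Y_t$ are independent, and the law of $Y_t$ depends only on $(X_{t-1},X_t)$. Put $S_t=Y_1+\dots+Y_t$, let $(\mathcal F_t)$ be the natural filtration, and define
$$
\psi(x,x',\alpha)=\log\mathbb E[e^{\alpha Y_1}\mid X_0=x,X_1=x'],\qquad \mu=\mathbb E_\pi Y_1,\qquad \sigma^2=\lim_{n\to\infty} n^{-1}\operatorname{Var}S_n .
$$

Assumption EC.1 of the Electronic Companion is in force throughout. It involves a Lyapunov function $v$ and a weight $W$, with $1\le W\le v$. The choice $W\equiv1$ covers geometrically ergodic chains with uniformly light-tailed increments. The choice $W=v$ covers the examples of Section 5.3.

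The assumption implies that for $\alpha$ near zero there is an analytic eigenpair (Lemmas EC.2 and EC.3):
$$
\mathbb E_x[e^{\alpha Y_1}r(X_1,\alpha)]=e^{\Lambda(\alpha)}r(x,\alpha),\qquad r>0,\qquad \pi(r(\cdot,\alpha))=1. \tag{1}
$$
Here $r(\cdot,0)=1$, $\Lambda'(0)=\mu$ and $\Lambda''(0)=\sigma^2$.

For $\ell\ge1$ put $B=n\mu+\ell\sigma\sqrt n$ and $\varepsilon=\ell/\sqrt n$. We estimate the probability $p$ of one of two events:

- the *fixed-time event* $\{S_n>B\}$;
- when $\mu>0$, the *first-passage-time event* $\{\tau\le n\}$, where $\tau=\inf\{t:S_t>B\}$.

FJK index the second event by the standardized horizon rather than the standardized level. In their regime the two indices are asymptotically equal in absolute value.

### 2.2. Review of the duo-exponential family

Given a link function $k$, let $\phi(x,\eta)=\log\mathbb E_x e^{k(x,X_1,\eta)}$. The duo-exponential tilting with parameters $(\alpha,\eta)$ multiplies the law of a step from $x$ to $(x',y)$ by $e^{D_{\alpha,\eta}}$, where
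$$
D_{\alpha,\eta}(x,x',y)=\alpha y-\psi(x,x',\alpha)+k(x,x',\eta)-\phi(x,\eta). \tag{2}
$$
FJK keep $(\alpha,\eta)$ constant and use the *Poisson link*
$$
k_1(x,x',\eta)=\eta\,[\partial_\alpha\psi(x,x',0)+g(x')],\qquad (I-P)g(x)=\mathbb E_xY_1-\mu . \tag{3}
$$

## 3. Duo-Exponential Tilting with Feedback

We allow step $t+1$ to use $\mathcal F_t$-measurable parameters $(\alpha_t,\eta_t)$. Let $\mathbb Q$ be the resulting law, and let
$$
L_t=\exp\Big\{-\sum_{i<t}D_{\alpha_i,\eta_i}(X_i,X_{i+1},Y_{i+1})\Big\}.
$$
The unbiased estimators for the two events are $\hat p=L_n\mathbf 1\{S_n>B\}$ and $\hat p=L_\tau\mathbf 1\{\tau\le n\}$.

### 3.1. The guiding function

Let $\theta$ be the root near zero of $\Lambda'(\theta)=B/n$, and put $\sigma_\theta^2=\Lambda''(\theta)$. Then $\theta\sim\varepsilon/\sigma$. The algorithm uses only approximations $\hat\theta$ and $\hat\sigma$ of $\theta$ and $\sigma_\theta$. With the Poisson link they are $\hat\theta=\varepsilon/\sigma$ and $\hat\sigma=\sigma$.

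With $N$ standard normal, define
$$
F(\zeta)=e^{-\zeta}\mathbf 1\{\zeta>0\}+\frac{\varepsilon}{1+\zeta^2},\qquad u(m,z)=\mathbb E F\big(\hat\theta(z+\hat\sigma\sqrt m\,N)\big),\qquad H=\log u. \tag{4}
$$
The first term of $F$ is the weight left over by a constant tilt. The second has little mass, but it keeps the derivatives of $H$ small on the whole line, which controls the likelihood ratio on atypical paths.

Writing $\zeta=\hat\theta z$ and $s=\hat\theta^2\hat\sigma^2m$, we have
$$
u(m,z)=e^{-\zeta+s/2}\,\Phi\Big(\frac{\zeta-s}{\sqrt s}\Big)+\varepsilon\sqrt{\frac{\pi}{2s}}\;\operatorname{Re}\mathrm w\Big(\frac{\zeta+i}{\sqrt{2s}}\Big), \tag{5}
$$
where $\Phi$ is the normal distribution function and $\mathrm w$ is the Faddeeva function.

### 3.2. The algorithm

**Algorithm 1.**

*Stage 0 (preparation).* Choose a link $k$ and numbers $\hat\theta,\hat\sigma$ as in Section 4. Put $M=\lceil\log^4(1/\varepsilon)\rceil$.

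*Stage 1 (sampling).* For $t=0,\dots,n-1$, put $m_t=n-t+M$ and $Z_t=S_t-tB/n$. Draw the next step from (2) with
$$
\alpha_t=\eta_t=\hat\theta+\partial_zH(m_t,Z_t).
$$
For the first-passage-time event, stop at $\tau\wedge n$. Return $\hat p$.

Compared with the sampling stage of FJK, each step costs one extra evaluation of $\partial_zH$.

## 4. Choice of Link Functions

**Definition 1.** A link $k$ has *order* $J\in\{1,2,\dots,\infty\}$ if the following hold.

(i) $\sup_{x,x'}|k(x,x',\alpha)|/(W(x)+W(x'))\to0$ as $\alpha\to0$.

(ii) For each $\beta>0$ there is a constant $C$ such that, for all sufficiently small $|\alpha|$ and all $x,x'$,
$$
|k(x,x',\alpha)-\psi(x,x',\alpha)-\log r(x',\alpha)|\le C|\alpha|^{J+1}e^{\beta(v(x)+v(x'))}.
$$

The pair $(\hat\theta,\hat\sigma)$ has order $J$ if $\hat\theta-\theta=O(\varepsilon^{J+1})$ and $\hat\sigma^2-\sigma_\theta^2=O(\varepsilon^J)$. For $J=\infty$ these three errors are required to be zero.

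Inputs of finite order can be found without solving (1). Write $r=\sum_j r_j\alpha^j$, $e^{\Lambda}=\sum_j c_j\alpha^j$ and $P_if(x)=\mathbb E_x[Y_1^if(X_1)]/i!$. Comparing coefficients in (1) gives $r_0=1$ and, for $j\ge1$,
$$
c_j=\sum_{i=1}^j\pi(P_ir_{j-i}),\qquad (I-P)r_j=\sum_{i=1}^j(P_i-c_i)r_{j-i},\qquad \pi(r_j)=0. \tag{6}
$$
In particular $r_1=g$, normalized by $\pi(g)=0$. The first $J$ of these Poisson equations determine the Taylor polynomial $k_J$ of $\psi+\log r$ of degree $J$. They also determine the Taylor polynomial $\Lambda_{J+1}$ of $\Lambda$ of degree $J+1$.

**Proposition 1.**

(a) For finite $J$, the link $k_J$ clipped to $[-|\alpha|^{1/2},|\alpha|^{1/2}]$ has order $J$. So does the pair given by the root near zero of $\Lambda_{J+1}'(\hat\theta)=B/n$ and by $\hat\sigma^2=\Lambda''_{J+1}(\hat\theta)$.

(b) If $|g|\le CW$, the unclipped Poisson link (3) has order $1$.

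(c) If $v\le CW$, then $|g|\le CW$, and the link $\psi+\log r$ has order $\infty$.

The proof is in Section EC.3.2.

## 5. Efficiency and Illustrative Examples

### 5.1. Theoretical efficiency

Put $\kappa=n\varepsilon^{2J+2}=\ell^{2J+2}/n^J$, with $\kappa=0$ when $J=\infty$.

**Theorem 1.** *Under Assumption EC.1, run Algorithm 1 with a link and a pair $(\hat\theta,\hat\sigma)$ of order $J$. For every $q\ge1$ and $\gamma\in(0,1)$ there are constants $C,\varepsilon_0>0$ such that, for both events and all $n,\ell$ with $1\le\ell\le\varepsilon_0\sqrt n$,*
$$
\mathbb E^{\mathbb Q}(\hat p/p)^q\le\exp\{C(\varepsilon^{1-\gamma}+\kappa)\}. \tag{7}
$$

**Corollary 1.** *Let $\ell\ge1$ and $\ell=o(\sqrt n)$.*

*(a) For finite $J$, the relative error is bounded if $\ell=O(n^{J/(2J+2)})$ and vanishes if $\ell=o(n^{J/(2J+2)})$.*

*(b) For $J=\infty$, the relative error vanishes, and $\operatorname{Var}(\hat p)/p^2=O(\varepsilon^{1-\gamma})$.*

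*(c) For every $J$, if $\ell\to\infty$, then $\operatorname{Var}(\hat p)/\Phi(-\ell)^{2-a}\to0$ for all $a>0$.*

Part (c) is the criterion in Theorem 3 of FJK. Parts (a) and (b) also apply to fixed $\ell$, which is the setting of their Theorem 2. There the best LAN sampler has a positive limiting variance, while the limiting variance of Algorithm 1 is zero. The feedback takes the sampler outside the LAN family.

### 5.2. Lower bounds

The next theorem concerns the estimator of FJK itself. For i.i.d. sums, the growth of order $\ell$ is classical.

**Theorem 2.** *Suppose that $|g|\le CW$, use the link (3) with constant parameters, and consider the fixed-time event. For $\gamma\in(0,1)$ there are $c,C,\varepsilon_0>0$ such that the following hold for $1\le\ell\le\varepsilon_0\sqrt n$.*

*(a) If $|\alpha|,|\eta|\le\varepsilon_0$, then $\mathbb E^{\mathbb Q}(\hat p/p)^2\ge c\ell$.*

*(b) If $\alpha=\eta=\varepsilon/\sigma$, then $\mathbb E^{\mathbb Q}(\hat p/p)^2\le C\ell^{1+\gamma}e^{C\ell^4/n}$.*

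Feedback removes the factor $\ell$. It cannot remove either term in (7).

**Theorem 3.** *For each finite $J$ there are a two-state model satisfying Assumption EC.1 and a constant $c>0$ with the following property. For $n\ge2$, $1\le\ell\le\sqrt n$ and the fixed-time event, every sampler with the link $k_J$ (clipped or not) and arbitrary adapted parameters satisfies*
$$
\mathbb E^{\mathbb Q}(\hat p/p)^2\ge\exp\{c(\varepsilon+\kappa)\}.
$$
*With any link at all, the left side is at least $e^{c\varepsilon}$.*

### 5.3. Illustrative examples

**Heston model.** For the discretized Heston model of FJK, the link of order $\infty$ is equivalent to one that is linear in $x'$. Algorithm 1 then draws from the same noncentral gamma and normal families as their method. It has vanishing relative error for all $\ell=o(\sqrt n)$.

**Regime-switching autoregression.** Let $Y_{t+1}=a(I_{t+1})+b(I_{t+1})Y_t+c(I_{t+1})N_{t+1}$. Here $(I_t)$ is a finite ergodic chain, the $N_t$ are independent standard normal variables, $\max|b|<1$ and $c>0$. FJK present this as a model whose Poisson equation is explicit but whose eigenproblem is hard. Theorem 1 applies with the unclipped link (3).

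Both examples are verified in Section EC.2.

## 6. Some Remarks

The bounds in Theorems 1 and 3 differ by a factor $\varepsilon^{-\gamma}$ in one term, and we do not know whether it can be removed. Theorem 3 is a worst-case statement, and particular models can do better. We have not optimized the constants or the choice of $M$, and we report no numerical experiments. We treat scalar, light-tailed walks, and we make no claim about the VAR-GARCH and SIRD applications of FJK.

---

# Electronic Companion

## EC.1. Regularity Conditions

**Assumption EC.1.** The chain is irreducible and aperiodic in the sense of Meyn and Tweedie (2009). There are finite measurable functions $1\le W\le v$, constants $\delta,b>0$, and a small set $\mathcal C$ on which $v$ is bounded, such that:

(i) $\log\mathbb E_xe^{v(X_1)}\le v(x)-\delta W(x)+b\mathbf 1_{\mathcal C}(x)$;

(ii) $\log\mathbb E_xe^{\delta W(X_1)}\le bW(x)$ and $\psi(x,x',\pm\delta)\le b(W(x)+W(x'))$;

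(iii) $\mathbb E_\nu e^{v(X_0)}<\infty$ and $\sigma^2>0$.

Condition (i) is the drift condition (DV3) of Kontoyiannis and Meyn (2005). Condition (ii) corresponds to the linear growth conditions of FJK.

## EC.2. Verification of Regularity Conditions

Suppose that $\log\mathbb E_xe^{v(X_1)}\le\vartheta v(x)+C$ for some $\vartheta<1$, that the sublevel sets of $v$ are small, and that $\psi(x,x',\pm1)\le C(v(x)+v(x'))$. Then (i) and (ii) hold with $W=v$ and $\delta=(1-\vartheta)/2$, by Jensen's inequality.

In the Heston model, $\psi$ is affine in $(x,x')$, and
$$
\log\mathbb E_xe^{aX_1}=\frac{\vartheta_0ax}{1-c'a}-c''\log(1-c'a)
$$
with $\vartheta_0<1$ and $c',c''>0$. Bounded sets are small. So $v=1+ax$ works for small $a>0$. By the implicit function theorem, the eigenvalue equation has a solution $e^{A(\alpha)x}$ with $A(0)=0$. It is proportional to $r$ by the uniqueness in Lemma EC.2. Hence $\psi+\log r$ is linear in $x'$, up to terms that do not involve $x'$ and cancel in (2).

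For the autoregression, take $X_t=(I_t,Y_t)$ and $v=1+|y|$. With one regime and $b\ne0$, the eigenfunction is proportional to $e^{\alpha by/(1-b)}$. Its infimum is zero for $\alpha\ne0$, so the hypothesis of Theorem 3 of FJK fails.

## EC.3. Proofs

### EC.3.1. Preliminary estimates

Constants $c,C>0$ may change from line to line. They do not depend on $n,\ell,t$ or the state. The symbol $o(1)$ refers to $\varepsilon\to0$ (or $\alpha\to0$) and is uniform in the other variables. For a step from $x$ to $(X',Y)$, put
$$
G=|Y|+W(x)+W(X'),\qquad \bar G=|Y|+v(x)+v(X').
$$
For a function $D$ of a step, let $\|D\|=\sup|D|/G$. For a function $f$ on $\mathbb R$, let $\|f\|_*=\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|f|$.

**Lemma EC.1.** *For small $\eta\ge0$,*
$$
\log\mathbb E[e^{\eta|Y|}\mid x,x']\le C\eta(W(x)+W(x')),\qquad \log\mathbb E_xe^{\eta G}\le C\eta W(x). \tag{EC.1}
$$
*For $\beta\in(0,1/2]$ and $\eta$ small enough in terms of $\beta$,*
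$$
\mathbb E_xe^{\eta G+\beta v(X')}\le e^{-\beta\delta/2}e^{\beta v(x)}+C\mathbf 1_{\mathcal C}(x). \tag{EC.2}
$$
*If $k$ satisfies Definition 1(i), then $\|D_{\alpha,\eta}\|\to0$ as $(\alpha,\eta)\to0$.*

*Proof.* The bounds (EC.1) follow from (ii), $W\ge1$ and Jensen's inequality. By Hölder's inequality, (i) and (EC.1), the left side of (EC.2) is at most $\exp\{\beta(v-\delta W+b\mathbf 1_{\mathcal C})+C\eta W\}$. Take $C\eta\le\beta\delta/2$. The last claim follows from (EC.1), because $|\psi|\le\log\mathbb E[e^{|\alpha Y|}\mid x,x']$ and $|\phi|\le\log\mathbb E_xe^{|k|}$. $\square$

We write $U=O^*(a)$ if, for every $\beta>0$, we have $|U|\le C_\beta\,a\,e^{\beta\bar G}$ once the small parameter is below a threshold depending on $\beta$. We use three rules.

1. Such bounds multiply, and any polynomial in $Y$ is $O^*(1)$.
2. If $|U|\le o(1)\bar G$, then $e^{U}=O^*(1)$.
3. If $U=O^*(a)$, where $a$ does not depend on $(X',Y)$, then $\mathbb E_xU=O^*(a)$ with $v(x)$ in place of $\bar G$.

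The third rule holds because Lemma EC.1 and the Cauchy–Schwarz inequality give $\mathbb E_xe^{\beta\bar G}\le Ce^{C\beta v(x)}$ for small $\beta$.

Let $\mathcal B_\beta$ be the Banach space with norm $\sup|f|e^{-\beta v}$. For complex $D$, let $K_Df(x)=\mathbb E_x[e^Df(X')]$.

**Lemma EC.2.** *Fix $\beta\in(0,1/2]$. There is $\varrho<1$ such that, uniformly for small $\|D\|$,*
$$
K_D^t=e^{t\Lambda[D]}\Pi_D+O(\varrho^t)\quad\text{on }\mathcal B_\beta,\qquad |e^{\Lambda[D]}|>\varrho. \tag{EC.3}
$$
*Here $\Pi_D$ is a rank-one projection, $\Lambda[D]$ and $\Pi_D$ are analytic in $D$, and $\Lambda[0]=0$. If $D$ is real and $\|D\|$ is small, then for all $f\ge0$, $z\in\mathbb R$ and $t\ge1$,*
$$
\mathbb E\big[e^{\sum_{i\le t}D(X_{i-1},X_i,Y_i)}f(S_t-z)\big]\le Ct^{-1/2}e^{t\Lambda[D]}\|f\|_* . \tag{EC.4}
$$

*Proof.* An irreducible aperiodic chain with $PV\le\vartheta V+C\mathbf 1_{\mathcal C}$, where $V\ge1$, $\vartheta<1$ and $\mathcal C$ is small, converges to $\pi$ geometrically in the $V$-weighted operator norm (Meyn and Tweedie 2009, Theorem 16.0.1). By (EC.2) this applies to $V=e^{\beta v}$.

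Also by (EC.2), the series $K_D=\sum_j\mathbb E_x[D^j\,\cdot\,]/j!$ converges in operator norm for small $\|D\|$. Under an analytic perturbation, an isolated simple eigenvalue and its projection are analytic, and the rest of the spectrum stays separated from it (Kato 1976, Chapter VII, §1). This gives (EC.3).

Put $\Lambda(\alpha)=\Lambda[\alpha y]$. By (EC.3), $t^{-1}\log\mathbb Ee^{\alpha S_t}\to\Lambda(\alpha)$ uniformly on a complex disc. Hence $\Lambda'(0)=\mu$ and $\Lambda''(0)=\sigma^2$.

For small real $D$, the function $w\mapsto\Lambda[D+wy]$ is bounded and analytic on a fixed disc. It is real on the real axis, and its second derivative at zero is at least $\sigma^2/2$. So $\operatorname{Re}\Lambda[D+isy]\le\Lambda[D]-cs^2$ for $|s|\le s_0$. By (EC.3), the law of $S_t$ weighted by $e^{\sum D}$ has Fourier transform at most $Ce^{t\Lambda[D]-cts^2}$ in modulus on this interval.

Esseen's concentration inequality states that a finite measure $\mathfrak m$ gives each unit interval mass at most $C(s_0)\int_{-s_0}^{s_0}|\hat{\mathfrak m}(s)|\,ds$ (Petrov 1995, Lemma 1.16). This proves (EC.4). $\square$

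Define $r(\cdot,\alpha)=\Pi_{\alpha y}1/\pi(\Pi_{\alpha y}1)$. By (EC.3) it is nonnegative for real $\alpha$. The spaces $\mathcal B_\beta$ are nested and the leading eigenvalue is simple, so near $\alpha=0$ the function $r$ does not depend on $\beta$. Dots denote derivatives in $\alpha$.

**Lemma EC.3.** *For small real $\alpha$ we have $r>0$. The function $\rho=\log r$ satisfies $|\rho(x,\alpha)|\le o(1)v(x)$. Each $\alpha$-derivative of $\rho$ and of $\psi$ is $O^*(1)$. Moreover $|g|\le Cv$.*

*Proof.* Take $t=\lceil2v(x)/\delta\rceil$. Iterating (EC.2) gives $\mathbb E_xe^{v(X_t)/2}\le C$ and $\mathbb E_xe^{\eta|S_t|}\le C^te^{v(x)/2}$ for a fixed $\eta>0$. Thus $\mathbb E_x|S_t|\le Cv(x)$. Since $g\in\mathcal B_{1/2}$ and $g(x)=\mathbb E_x[S_t-t\mu+g(X_t)]$, we get $|g|\le Cv$.

By Markov's inequality, with probability at least $1/2$ both $v(X_t)\le C$ and $|S_t|\le Cv(x)$. For small $\alpha$ we have $r\ge1/2$ on $\{v\le C\}$. Therefore
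$$
r(x,\alpha)=e^{-t\Lambda(\alpha)}\mathbb E_x[e^{\alpha S_t}r(X_t,\alpha)]\ge\tfrac14e^{-C|\alpha|v(x)} .
$$
So $1/r=O^*(1)$. Analyticity in every $\mathcal B_\beta$ shows that $r$ and its derivatives are $O^*(1)$, and hence so are the derivatives of $\rho$.

For any $\beta>0$ and small $\alpha$ we now have both $|\rho|\le C_\beta+\beta v$ and $|\rho|\le C|\alpha|e^{v/2}$. Using the first bound where $v\ge C_\beta/\beta$ and the second elsewhere gives $|\rho|\le o(1)v$.

Finally, the derivatives of $\psi$ are polynomials in the moments $\mathbb E[Y^je^{\alpha Y-\psi}\mid x,x']$. These are $O^*(1)$ by (EC.1). $\square$

### EC.3.2. Proof of Proposition 1

By Taylor's theorem and Lemma EC.3, $k_J-\psi-\rho=O^*(|\alpha|^{J+1})$ and $k_J=O^*(|\alpha|)$. Clipping changes $k_J$ by at most
$$
|k_J|\mathbf 1\{k_J^2>|\alpha|\}\le|k_J|^{2J+1}|\alpha|^{-J}=O^*(|\alpha|^{J+1}),
$$
and it ensures Definition 1(i). The claim about $(\hat\theta,\hat\sigma)$ follows from $\Lambda-\Lambda_{J+1}=O(\alpha^{J+2})$, analyticity and $\sigma^2>0$. This proves (a).

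By (EC.1), $|\dot\psi(x,x',0)|\le C(W(x)+W(x'))$, which gives (b). Part (c) follows from (EC.1) and Lemma EC.3. $\square$

### EC.3.3. Derivatives of the guiding function

For real $m\ge M$, put
$$
\lambda_m=\sqrt{\frac{\log(m/\varepsilon)}{m}},\qquad \omega_m(z)=\frac1{1+z^2/(m\lambda_m)^2},\qquad d(m,z)=\min(\lambda_m,\varepsilon)+\lambda_m\omega_m(z).
$$
The function $\lambda_m$ is decreasing, and $d\le2\lambda_m$. The choice of $M$ gives $\lambda_M=o(1)$ and $\sum_{m\ge M}\lambda_m^3=o(1)$. If $M\le m'\le m\le m'+1$, then
$$
d(m',z+w)\le C(1+w^2)\,d(m,z). \tag{EC.5}
$$

**Lemma EC.4.** *We have $H_m=\frac12\hat\sigma^2(H_{zz}+H_z^2)$ and $u(n+M,0)\asymp1/\ell$. For $m\ge M$ and $1\le2i+j\le4$,*
$$
|\partial_m^i\partial_z^jH(m,z)|\le C\,d(m,z)^{2i+j}.
$$

*Proof.* The identity is the heat equation $u_m=\frac12\hat\sigma^2u_{zz}$. At $(n+M,0)$ we have $s\asymp\ell^2$. The first term of (5) is then of order $1/\ell$, and the second is $O(\varepsilon/\ell)$.

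By the heat equation, it remains to prove $|\partial_z^ju|/u\le Cd^j$ for $j\le4$.

*A global bound.* We have $\varepsilon/(1+\zeta^2)\le F\le C/(1+\zeta^2)$. Hence $u\ge\varepsilon/(1+\zeta^2+s)$ by Jensen's inequality. Since $s\le m$,
$$
h(N):=F(\zeta+\sqrt sN)/u\le C\varepsilon^{-1}m^2(1+N^2),\qquad \mathbb Eh(N)=1.
$$
Differentiating the Gaussian kernel gives $\partial_z^ju/u=(\hat\sigma^2m)^{-j/2}\mathbb E[\mathrm{He}_j(N)h(N)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Split this expectation at $N^2=8\log(m/\varepsilon)$. The inner part is at most $C\log^{j/2}(m/\varepsilon)$, because $\mathbb Eh=1$. The outer part is at most $C\varepsilon^{-1}m^2(m/\varepsilon)^{-2}\le C$. Thus $|\partial_z^ju|/u\le C\lambda_m^j$.

This suffices when $z^2\le40\hat\sigma^2m\log(m/\varepsilon)$, because then $\omega_m(z)\ge c$.

*The remaining $z$.* Away from zero, $|F^{(j)}|\le CF$. The jump at zero contributes derivatives of the $N(0,\hat\sigma^2m)$ density with bounded coefficients. Therefore
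$$
|\partial_z^ju|\le C\varepsilon^ju+Ce^{-z^2/(4\hat\sigma^2m)}.
$$
Since $u\ge c\varepsilon/(m+z^2)$, the last term divided by $u$ is at most
$$
C(m/\varepsilon)e^{-z^2/(8\hat\sigma^2m)}\le C(m/\varepsilon)^{-4}\le C\varepsilon^4.
$$
Together with the global bound, this gives $|\partial_z^ju|/u\le C\min(\lambda_m,\varepsilon)^j$. $\square$

### EC.3.4. A one-step identity

For the analysis we run the sampler up to time $n$ for both events. Define
$$
R_t=L_t\,e^{\theta S_t-t\Lambda(\theta)}\,\frac{u(m_t,Z_t)}{u(m_0,0)},\qquad d_t=d(m_t,Z_t).
$$
We will show that the moments of $R_n$ are close to one. To do so we correct $R_t^q$ so that it is nearly a martingale. Let $\chi(x)=\ddot r(x,\theta)/(2r(x,\theta))$ and
$$
\Psi_t=R_t^q\;r\big(X_t,\theta+H_z(m_t,Z_t)\big)^q\,\big[1+qH_{zz}(m_t,Z_t)\chi(X_t)\big].
$$
By Lemmas EC.3 and EC.4,
$$
\Psi_t=R_t^q\,[1+O^*(\varepsilon+d_t)]. \tag{EC.6}
$$
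In (EC.6) and in the statement of the next lemma, the weight in $O^*$ is $e^{\beta v(X_t)}$.

**Lemma EC.5.** *For $q\ge1$ and $t<n$,*
$$
\mathbb E^{\mathbb Q}[\Psi_{t+1}\mid\mathcal F_t]=\Psi_t+R_t^q\,O^*\big(d_t^3+|\hat\sigma^2-\sigma_\theta^2|\,d_t^2+\mathbf 1\{q>1\}\,\kappa/n\big).
$$

*Proof.* Write $x=X_t$, $m=m_t$, $z=Z_t$ and $d=d_t$. Let $(X',Y)$ be the next step, and put $\bar Y=Y-\Lambda'(\theta)$, so that $Z_{t+1}=z+\bar Y$. Derivatives of $H$ without arguments are taken at $(m,z)$. Put
$$
a=\theta+H_z,\qquad a'=\theta+H_z(m-1,z+\bar Y).
$$
The numbers $a$, $a'$ and $\alpha_t$ are all $o(1)$. Let $\mathbb E^a$ denote expectation under the one-step law with density $\exp\{aY+\rho(X',a)-\rho(x,a)-\Lambda(a)\}$ with respect to the original one. This density and its derivative in $a$ are $O^*(1)$.

*The error of the link.* Let $e^\Delta$ be the density of the sampler's step with respect to this law. Then $|\Delta|\le o(1)\bar G$, and $\Delta=\Delta_0-\log\mathbb E^ae^{\Delta_0}$, where
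$$
\Delta_0=(\alpha_t-a)Y+k(x,X',\alpha_t)-\psi(x,X',\alpha_t)-\rho(X',a).
$$
Put $\mathfrak e=\sqrt{\kappa/n}+d^2$. For finite $J$ we have $|\alpha_t-a|+|\alpha_t|^{J+1}\le C\mathfrak e$, and for $J=\infty$ we have $\Delta_0=0$. By Definition 1 and Lemma EC.3, $\Delta_0=O^*(\mathfrak e)$.

The number $\log\mathbb E^ae^{\Delta_0}$ lies between $\mathbb E^a\Delta_0$ and $\mathbb E^ae^{\Delta_0}-1$, so it is also $O^*(\mathfrak e)$. Expanding $\mathbb E^ae^\Delta=1$, we obtain
$$
\Delta=O^*(\mathfrak e),\qquad \mathbb E^a\Delta=O^*(\mathfrak e^2). \tag{EC.7}
$$

*The error of the heat equation.* Direct substitution gives
$$
\frac{R_{t+1}\,r(X',a')}{R_t\,r(x,a)}=e^{\Gamma-\Delta},
$$
where
$$
\Gamma=-H_zY+[\Lambda(a)-\Lambda(\theta)]+[H(m-1,z+\bar Y)-H(m,z)]+[\rho(X',a')-\rho(X',a)].
$$
We have $|\Gamma|\le o(1)\bar G$. By Taylor's theorem, Lemmas EC.3 and EC.4, and (EC.5), the three brackets equal, up to $O^*(d^3)$,
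$$
\Lambda'(\theta)H_z+\tfrac12\sigma_\theta^2H_z^2,\qquad H_z\bar Y+\tfrac12H_{zz}\bar Y^2-\tfrac12\hat\sigma^2(H_{zz}+H_z^2),\qquad H_{zz}\bar Y\dot\rho(X',\theta).
$$
Hence
$$
\Gamma=H_{zz}T+O^*\big(d^3+|\hat\sigma^2-\sigma_\theta^2|d^2\big),\qquad T=\tfrac12(\bar Y^2-\sigma_\theta^2)+\bar Y\dot\rho(X',\theta). \tag{EC.8}
$$

*The corrector.* Multiply (1) by $e^{-\alpha\Lambda'(\theta)}$ and differentiate twice at $\alpha=\theta$. This gives $\mathbb E^\theta[T+\chi(X')]=\chi(x)$. Since $|a-\theta|\le Cd$,
$$
\mathbb E^a[T+\chi(X')]=\chi(x)+O^*(d). \tag{EC.9}
$$

*Conclusion.* We have $H_{zz}(m-1,z+\bar Y)=H_{zz}+O^*(d^3)$. Therefore
$$
\begin{aligned}
\frac{\mathbb E^{\mathbb Q}[\Psi_{t+1}\mid\mathcal F_t]}{R_t^q\,r(x,a)^q}
&=\mathbb E^a\Big[e^{(1-q)\Delta+q\Gamma}\big(1+qH_{zz}\chi(X')+O^*(d^3)\big)\Big]\\
&=1+(1-q)\mathbb E^a\Delta+q\,\mathbb E^a[\Gamma+H_{zz}\chi(X')]+O^*\big(d^3+\mathbf 1\{q>1\}\mathfrak e^2\big).
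\end{aligned}
$$
Now insert (EC.7)–(EC.9), and use $\mathfrak e^2\le2\kappa/n+2d^4$ and $r^q=O^*(1)$. $\square$

### EC.3.5. Proofs of Theorem 1 and Corollary 1

It suffices to prove (7) with $2\gamma$ in place of $\gamma$, for $\gamma<1/2$. Write $p_0=\mathbb P(S_n>B)$ and
$$
\Theta=(\varepsilon^{1-2\gamma}+\kappa)e^{C\kappa}.
$$

**Step 1: a first moment bound.** Let $V_t=\mathbb E^{\mathbb Q}[R_t^qe^{v(X_t)/2}]$. By Lemmas EC.1 and EC.4, both the sampler's one-step log-density and $\log(R_{t+1}/R_t)$ are at most $o(1)G$ in modulus. So (EC.2) gives, for any fixed $q\ge0$,
$$
V_{t+1}\le e^{-\delta/4}V_t+C\,\mathbb E^{\mathbb Q}R_t^q. \tag{EC.10}
$$
In particular every $V_t$ is finite.

Now let $q\ge1$. By (EC.6), $\mathbb E^{\mathbb Q}R_t^q\le\mathbb E^{\mathbb Q}\Psi_t+o(1)V_t$. Put $\bar\Psi_t=\max(1,\mathbb E^{\mathbb Q}\Psi_0,\dots,\mathbb E^{\mathbb Q}\Psi_t)$. Then (EC.10) gives $V_t\le C\bar\Psi_t$, and Lemma EC.5 gives
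$$
\bar\Psi_{t+1}\le\bar\Psi_t\Big[1+C\big(\lambda_{m_t}^3+|\hat\sigma^2-\sigma_\theta^2|\lambda_{m_t}^2+\mathbf 1\{q>1\}\kappa/n\big)\Big]. \tag{EC.11}
$$
For finite $J$ we have $\varepsilon^{-2}\le n=\kappa\varepsilon^{-2J-2}$, so
$$
|\hat\sigma^2-\sigma_\theta^2|\sum_{t<n}\lambda_{m_t}^2\le C\varepsilon\log^2n\le C\varepsilon\big(\log^2(1/\varepsilon)+\kappa\big). \tag{EC.12}
$$
For $J=\infty$ the left side is zero. Hence, for every fixed $q\ge1$,
$$
\max_{t\le n}V_t\le Ce^{C\kappa}. \tag{EC.13}
$$
Hölder's inequality and (EC.13), with exponent $q'=(q-1+\gamma)/\gamma$, now give
$$
\mathbb E^{\mathbb Q}[R_t^qe^{\gamma v(X_t)/2}\,\Omega]\le Ce^{C\kappa}\big(\mathbb E^{\mathbb Q}[R_t\Omega]\big)^{1-\gamma} \tag{EC.14}
$$
for any random variable $0\le\Omega\le C$.

**Step 2: the moments of $R_n$.** For $t\ge n/2$ and $f\ge0$, apply (EC.4) with $D=\theta y$ and use $u(m_0,0)\ge c/\ell$. This gives
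$$
\mathbb E^{\mathbb Q}\Big[R_t\frac{f(Z_t)}{u(m_t,Z_t)}\Big]=\frac{\mathbb E[e^{\theta S_t-t\Lambda(\theta)}f(Z_t)]}{u(m_0,0)}\le C\varepsilon\|f\|_* . \tag{EC.15}
$$
Let $m_*=\varepsilon^{-2}/2$. If $m=m_t\le m_*$, then $t\ge n/2$. Since $u\le2$ and $\|\omega_m\|_*\le Cm\lambda_m$,
$$
\mathbb E^{\mathbb Q}[R_t\,\omega_m(Z_t)]\le C\varepsilon m\lambda_m . \tag{EC.16}
$$
Use $d_t^3\le C\lambda_m^3$ for $m>m_*$, and $d_t^3\le C\varepsilon^3+C\lambda_m^3\omega_m(Z_t)$ for $m\le m_*$. By (EC.13), (EC.14) and (EC.16),
$$
\sum_{t<n}\mathbb E^{\mathbb Q}[R_t^qe^{\gamma v(X_t)/2}d_t^3]\le Ce^{C\kappa}\Big[\sum_{m>m_*}\lambda_m^3+\varepsilon+\sum_{M\le m\le m_*}\lambda_m^3(\varepsilon m\lambda_m)^{1-\gamma}\Big].
$$
The first sum on the right is $O(\varepsilon\log^{3/2}(1/\varepsilon))$. The second is at most $C\varepsilon^{1-\gamma}\log^2(1/\varepsilon)\sum_m m^{-1-\gamma/2}$. So the right side is $O(\Theta)$.

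Summing Lemma EC.5 over $t$, with (EC.12) and (EC.13) for the other two terms, gives $\mathbb E^{\mathbb Q}\Psi_n=\mathbb E^{\mathbb Q}\Psi_0+O(\Theta)$. Apply (EC.6) at both ends. At $t=0$ we have $d_0\le C\varepsilon\log^{1/2}(1/\varepsilon)$. At $t=n$ we have $d_n\le\varepsilon+\omega_M(Z_n)$, and we use (EC.14) and (EC.16). We conclude that
$$
\mathbb E^{\mathbb Q}R_n^q=1+O(\Theta). \tag{EC.17}
$$

**Step 3: the terminal factor.** Put $f(z)=e^{-\theta z}\mathbf 1\{z>0\}$ and $\tilde p=e^{-\theta B+n\Lambda(\theta)}u(m_0,0)$. Then
$$
L_n\mathbf 1\{S_n>B\}=\tilde p\,R_n\,\Xi,\qquad \Xi=f(Z_n)/u(M,Z_n).
$$
For $\zeta=\hat\theta z\ge0$, (4) and (5) give $u(M,z)\ge\max\{e^{-\zeta}/3,\ \varepsilon/(2+\zeta^2)\}$. Also $\theta/\hat\theta=1+O(\varepsilon)$. Using the first lower bound for $\zeta\le1/\varepsilon$ and the second for $\zeta>1/\varepsilon$, we get $\Xi\le C$.

Next, let $\hat f(z)=e^{-\hat\theta z}\mathbf 1\{z>0\}$. We bound $\|f-u(M,\cdot)\|_*$ in three parts.

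- We have $\|f-\hat f\|_*\le C|\theta-\hat\theta|\varepsilon^{-2}\le C$.
- The function $\hat f$ has total variation $2$, so $\|\hat f-\hat f(\cdot+w)\|_*\le C(1+|w|)$. Averaging over $w=\hat\sigma\sqrt MN$ gives $C\sqrt M$.
- The second term of $F$ contributes at most $C\varepsilon/\hat\theta\le C$.

By (EC.15), therefore,
$$
\mathbb E^{\mathbb Q}[R_n|\Xi-1|]\le C\varepsilon\sqrt M . \tag{EC.18}
$$
Since $|\Xi^q-1|\le C|\Xi-1|$, the bounds (EC.14), (EC.17) and (EC.18) yield
$$
\mathbb E^{\mathbb Q}\big(L_n\mathbf 1\{S_n>B\}/\tilde p\big)^q=1+O(\Theta). \tag{EC.19}
$$

**Step 4: the size of $p_0$.** The number $p_0$ does not depend on the sampler. To estimate it, we may thus take $\hat\theta=\theta$, $\hat\sigma=\sigma_\theta$ and $q=1$. Only the terms $\lambda_{m_t}^3$ then remain in (EC.11), and their sum is $o(1)$. Hence $V_t\le C$, and Lemma EC.5 and (EC.6) give $\mathbb E^{\mathbb Q}R_n=1+o(1)$. By (EC.18) and Lemma EC.4,
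$$
p_0\asymp\ell^{-1}e^{-\theta B+n\Lambda(\theta)}. \tag{EC.20}
$$

Return to the given $(\hat\theta,\hat\sigma)$. By (EC.20), $p_0/\tilde p\ge c$. By (EC.19) with $q=1$, $p_0/\tilde p=1+O(\Theta)$. Together these give $\tilde p/p_0\le1+C\Theta$. Since
$$
1+C\Theta\le\exp\{C'(\varepsilon^{1-2\gamma}+\kappa)\},
$$
the estimate (EC.19) proves (7) for the fixed-time event.

**Step 5: the first-passage-time event.** Let $\Upsilon=\max_{t\le n}(S_t-S_n)$. Since $\mu>0$, we can fix small $\eta,\eta'>0$ such that $D=-\eta y+\eta'G$ has $\Lambda[D]<0$. For small $\varepsilon$, the sampler's one-step log-density is at most $\eta'G$. By (EC.3),
$$
\mathbb E^{\mathbb Q}[e^{-\eta(S_n-S_t)}\mid\mathcal F_t]\le K_D^{n-t}1(X_t)\le Ce^{-c(n-t)}e^{v(X_t)/2}.
$$
By (EC.10) with $q=0$, $\mathbb E^{\mathbb Q}e^{v(X_t)/2}\le C$. Summing over $t$ gives $\mathbb E^{\mathbb Q}e^{\eta\Upsilon}\le C$.

On the event $E=\{\tau\le n,\ S_n\le B\}$ we have $-\Upsilon<Z_n\le0$. Lemma EC.4 gives $u(M,z)\ge\frac13e^{-C\lambda_M|z|}$. Thus
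$$
(L_n\mathbf 1_E/\tilde p)^q\le CR_n^q\,e^{o(1)\Upsilon}(1+\Upsilon^2)\,\omega_M(Z_n).
$$
By Hölder's inequality, the expectation of the right side is at most
$$
C\big(\mathbb E^{\mathbb Q}[R_n\omega_M(Z_n)]\big)^{1-\gamma}\big(\mathbb E^{\mathbb Q}R_n^{2q'}\big)^{\gamma/2}\big(\mathbb E^{\mathbb Q}e^{\eta\Upsilon}\big)^{\gamma/2}.
$$
This is $O(\Theta)$ by (EC.13) and (EC.16). Adding (EC.19) gives
$$
\mathbb E^{\mathbb Q}\big(L_n\mathbf 1\{\tau\le n\}/\tilde p\big)^q\le1+C\Theta. \tag{EC.21}
$$
The estimator $\hat p$ is the conditional expectation of $L_n\mathbf 1\{\tau\le n\}$ given $\mathcal F_{\tau\wedge n}$. By Jensen's inequality it satisfies the same bound. Since $p\ge p_0$, Step 4 completes the proof of Theorem 1. $\square$

Parts (a) and (b) of Corollary 1 are (7) with $q=2$. For (c), note that $\theta B-n\Lambda(\theta)=\frac12\ell^2(1+O(\varepsilon))$ and $\kappa\le\varepsilon^2\ell^2$. By (EC.19) and (EC.21), $\mathbb E^{\mathbb Q}\hat p^2\le e^{-\ell^2(1+o(1))}$ for both events, while $\Phi(-\ell)=e^{-\ell^2(1+o(1))/2}$. $\square$

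### EC.3.6. Proof of Theorem 2

(a) Let $D=D_{\alpha,\eta}$. Its norm is small by Lemma EC.1, and $\Lambda[D]=0$ because $K_D1=1$. For a constant $w\ge1$, let $A'=\{B<S_n\le B+w/\theta\}$. By (EC.4), $\mathbb Q(A')\le Cw/\ell$.

Applying (EC.4) with $\theta y$ in place of $D$, and then (EC.20), gives $\mathbb P(S_n>B+w/\theta)\le Ce^{-w}p$. Fix $w$ so large that $\mathbb P(A')\ge p/2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E^{\mathbb Q}\hat p^2\ge\mathbb P(A')^2/\mathbb Q(A')\ge c\ell p^2 .
$$

(b) Lemma EC.5 and Step 1 remain valid with $u\equiv1$, $H\equiv0$ and $d\equiv0$. In that case $\hat p=e^{-\theta B+n\Lambda(\theta)}R_nf(Z_n)$, with $f$ as in Step 3. By (EC.4), $\mathbb E^{\mathbb Q}[R_nf(Z_n)^2]\le C/\ell$. So (EC.14) gives $\mathbb E^{\mathbb Q}[R_n^2f(Z_n)^2]\le C\ell^{\gamma-1}e^{C\ell^4/n}$. Now divide by $p^2$ and use (EC.20). $\square$

### EC.3.7. Proof of Theorem 3

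**The model.** Let $(K_t)$ be i.i.d. Binomial$(J+1,1/2)$, and let $(N_t)$ be an independent i.i.d. standard normal sequence. Put
$$
X_t=(-1)^{J+1-K_t},\qquad \xi_t=\frac{K_t}{2(J+1)}-\frac14,\qquad Y_t=\xi_t+N_t .
$$
The $X_t$ are i.i.d. and uniform on $\{\pm1\}$. Assumption EC.1 holds with $v=W=1$. We have $\mu=0$, $\sigma\ge1$ and $r\equiv1$.

For smooth $h$, the number $\mathbb E[X_1h(\xi_1)]$ is a positive multiple of a finite difference of $h$ of order $J+1$. By the mean value theorem for finite differences,
$$
\mathbb E[X_1h(\xi_1)]=a_Jh^{(J+1)}(w)\quad\text{for some }|w|\le1/4, \tag{EC.22}
$$
where $a_J>0$ depends only on $J$. In particular, the first $J$ conditional moments of $Y_1$ do not depend on $X_1$. So $k_J$ does not depend on $(x,x')$. With this link the $X_t$ stay i.i.d. uniform under $\mathbb Q$, whatever the feedback rule.

Extend $\mathbb Q$ to the variables $(K_t,N_t)$ with the same likelihood ratio. Let $A=\{S_n>B\}$ and $\mathbb P^*=\mathbb P(\cdot\mid A)$. By Jensen's inequality,
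$$
\log\mathbb E^{\mathbb Q}(\hat p/p)^2\ge \mathrm{KL}(\mathbb P^*\|\mathbb Q).
$$

Let $T$ be either $\xi_2+\dots+\xi_n$ or $\xi_1+\dots+\xi_n$. Hoeffding's inequality gives $\mathbb P(T>B/2)\le e^{-2B^2/n}$, and symmetry gives $p\ge\frac12\Phi(-B/\sqrt n)$. So there is $\ell_1$ such that
$$
\mathbb P(T>B/2)\le p/2\qquad\text{for }\ell\ge\ell_1. \tag{EC.23}
$$
We write $\varphi=\Phi'$ and use $\varphi(y)\ge y\Phi(-y)$.

**The term $\kappa$.** Take $T=\xi_2+\dots+\xi_n$ and $\ell\ge\ell_1$, increasing $\ell_1$ as needed. By (EC.22),
$$
\mathbb E[X_1\mathbf 1_A\mid T]=a_Jn^{-(J+1)/2}\mathrm{He}_J(y)\varphi(y),\qquad y=(B-T-w)/\sqrt n,\quad |w|\le1/4.
$$
On $\{T\le B/2\}$ we have $\ell/4\le y\le C\sqrt n$. A shift of $y$ by $1/(2\sqrt n)$ then changes $\Phi(-y)$ by at most a bounded factor. Thus
$$
\mathrm{He}_J(y)\varphi(y)\ge\tfrac12y^{J+1}\Phi(-y)\ge c\ell^{J+1}\mathbb P(A\mid T).
$$
On $\{T>B/2\}$ we use $|\mathrm{He}_J\,\varphi|\le C$. By (EC.23),
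$$
\mathbb E^*X_1\ge n^{-(J+1)/2}(c\ell^{J+1}-C)\ge c\varepsilon^{J+1}.
$$
Relative entropy does not increase when we pass to the law of $(X_1,\dots,X_n)$, and it is superadditive with respect to a product reference measure. By exchangeability and Pinsker's inequality,
$$
\mathrm{KL}(\mathbb P^*\|\mathbb Q)\ge\tfrac n2(\mathbb E^*X_1)^2\ge c\kappa .
$$

**The term $\varepsilon$.** Here the link is arbitrary and $\ell\ge1$. Let $S'=S_n-N_n$ and $E=\{B-1\le S'\le B\}$. Condition on all variables except $N_n$. Under $\mathbb Q$, the variable $N_n$ is normal with variance one. Under $\mathbb P^*$, it is a standard normal variable conditioned to exceed $B-S'$. On $E$ its variance $w$ is therefore at most a constant $w_0<1$.

A law with variance $w$ has relative entropy at least $(w-1-\log w)/2$ with respect to any normal law of variance one. By the chain rule,
$$
\mathrm{KL}(\mathbb P^*\|\mathbb Q)\ge c\,\mathbb P^*(E)\ge c\,\Phi(-1)\,\mathbb P(E)/p .
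$$
Take $T=\xi_1+\dots+\xi_n$ and $y=(B-T)/\sqrt n$. Given $T$, the variable $S'$ is $N(T,n-1)$. On $\{T\le B/2\}$ we have $\ell/2\le y\le C\sqrt n$, so
$$
\mathbb P(E\mid T)\ge cn^{-1/2}\varphi(y)\ge c\varepsilon\,\Phi(-y)=c\varepsilon\,\mathbb P(A\mid T).
$$
It remains to check that $\mathbb P(A,\,T\le B/2)\ge cp$. For $\ell\ge\ell_1$ this follows from (EC.23). For $\ell<\ell_1$ it follows from
$$
\mathbb P(A,\ 0\le T\le B/2)\ge(\tfrac12-e^{-2})\Phi(-\sigma\ell_1).
$$
Hence $\mathrm{KL}(\mathbb P^*\|\mathbb Q)\ge c\varepsilon$.

For $\ell\ge\ell_1$, the two bounds together give $c(\varepsilon+\kappa)$. For $\ell<\ell_1$ we have $\kappa=\ell^2\varepsilon^{2J}\le\ell_1^2\varepsilon$, so the second bound suffices. $\square$
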